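# A Short Proof of the Lehmann-Unbiased Barankin-Type Bound for Constrained Parameter Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Lehmann-unbiased constrained Barankin-type bound (LU-CBTB) of Nitzan, Routtenberg, and Tabrikian limits the weighted mean-squared-error (WMSE) achievable under equality constraints. Its original proof uses two Cauchy–Schwarz inequalities, an optimization over auxiliary vectors, and a separate analysis of equality. In this paper, these steps are replaced by the expansion of one square. The result is an exact formula for the gap between the WMSE and the bound, which gives the inequality and its equality condition together. Singular matrices need no special treatment. The formula also shows that the published equality condition lacks one term. We restore this term and show by an example that it cannot be omitted.**

## I. Introduction

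In many estimation problems, the unknown vector obeys equality constraints, and performance benchmarks should reflect them. The constrained Cramér–Rao bound (CCRB) [1], [2] and the constrained Barankin-type bound (CBTB) [1] do so for mean-unbiased estimators. However, an estimator that respects the constraints often cannot be mean-unbiased [3]. Nitzan, Routtenberg, and Tabrikian therefore developed the weaker notion of C-unbiasedness [4]. Their main result in [5, Theorem 2] is the Lehmann-unbiased CBTB (LU-CBTB), which bounds the weighted mean-squared-error (WMSE) of C-unbiased estimators without differentiating the likelihood.

The only earlier proof of this theorem known to us is [5, Appendix A]. It applies the Cauchy–Schwarz inequality with free coefficient vectors and optimizes them by a matrix extension of that inequality [6]. It then treats equality by introducing a proportionality factor, whose value must be determined.

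In this paper, we prove the theorem by computing two second moments and expanding one square. No auxiliary inequality, optimization, or rank assumption is used, and equality needs no further argument.

The device itself is classical: it is the identity behind Bessel's inequality. The minimum-norm view of unbiased estimation goes back to Barankin [7]. It is used for Barankin-type bounds in [8], [9] and for the CCRB in [10], and Bahadur's projection treatment is reviewed in [11]. The closest argument we know is [12, Lemma 3.1], which expands a matrix square to bound the covariance of mean-unbiased estimators, assuming a nonsingular Gram matrix. Singular matrices are handled for the CCRB in [13] through a generalized Schur complement lemma. Our contribution is to observe that a scalar expansion gives the whole LU-CBTB theorem, including the singular case, and to identify the correct equality condition.

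Read literally, the statement in [5] is false in two respects, and we prove it with the following corrections. The bound itself is unchanged.

1. C-unbiasedness must hold at all the test-points over which the supremum is taken. This agrees with the uniform unbiasedness announced in the abstract of [5].
2. The sum in the equality condition [5, Eq. (28)] must include a term for the true parameter, $m=0$.

Vectors and matrices are set in boldface. The transpose, Moore–Penrose pseudo-inverse, and positive semidefinite square root are written $(\cdot)^T$, $(\cdot)^\dagger$, and $(\cdot)^{1/2}$. We put $\|\mathbf v\|_{\mathbf W}^2\triangleq\mathbf v^T\mathbf W\mathbf v$. The abbreviation "a.s." means almost surely under the true parameter.

Section II fixes the model. Section III states the theorem and compares it with [5], Section IV justifies the corrections by examples, and Section V concludes. The complete proof of the theorem is Appendix A.

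## II. Constrained Estimation Problem

The setting is that of [5]. Subsection II-A describes the model, and Subsection II-B describes the unbiasedness requirement.

### A. Constrained model

The observation $\mathbf x$ has a density $f_{\mathbf x}(\mathbf x;\boldsymbol\theta)$ whose support does not depend on $\boldsymbol\theta\in\mathbb R^M$. Expectation under this density is written $\mathrm E[\cdot;\boldsymbol\theta]$. The parameter lies in

$$
\Theta_{\mathbf f}=\{\boldsymbol\theta\in\mathbb R^M:\mathbf f(\boldsymbol\theta)=\mathbf 0\},
$$

where $\mathbf f:\mathbb R^M\to\mathbb R^K$ is continuously differentiable and its Jacobian has rank $K<M$ on $\Theta_{\mathbf f}$. The columns of $\mathbf U(\boldsymbol\theta)\in\mathbb R^{M\times(M-K)}$ form an orthonormal basis of the null space of this Jacobian. For a symmetric positive semidefinite matrix $\mathbf W$, the risk of an $\mathbb R^M$-valued estimator $\hat{\boldsymbol\theta}$ is

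$$
\mathrm{WMSE}_{\hat{\boldsymbol\theta}}(\boldsymbol\theta)\triangleq\mathrm E\big[\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_{\mathbf W}^2;\boldsymbol\theta\big].
$$

### B. C-unbiasedness

Fix the true parameter $\boldsymbol\theta_0\triangleq\boldsymbol\theta\in\Theta_{\mathbf f}$. Given a test-point matrix $\boldsymbol\Pi=[\boldsymbol\theta_1,\ldots,\boldsymbol\theta_P]\in\Theta_{\mathbf f}^P$, write $\mathbf U_m\triangleq\mathbf U(\boldsymbol\theta_m)$. The estimator is *C-unbiased at $\boldsymbol\theta$ and at the test-points* if the following expectations exist and

$$
\mathbf U_m^T\mathbf W\,\mathrm E[\hat{\boldsymbol\theta}-\boldsymbol\theta_m;\boldsymbol\theta_m]=\mathbf 0,\qquad m=0,\ldots,P. \tag{1}
$$

It is *uniformly C-unbiased* if this holds at every point of $\Theta_{\mathbf f}$.

## III. LU-CBTB

Subsection III-A states the bound with its exact remainder. Subsection III-B relates the result to [5].

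### A. Derivation of LU-CBTB

For $m,n=0,\ldots,P$, let $\ell_m\triangleq f_{\mathbf x}(\mathbf x;\boldsymbol\theta_m)/f_{\mathbf x}(\mathbf x;\boldsymbol\theta)$ and

$$
\mathbf D^{(m,n)}\triangleq\mathrm E[\ell_m\ell_n;\boldsymbol\theta]\,\mathbf U_m^T\mathbf W\mathbf U_n,
\qquad
\mathbf t^{(m)}\triangleq\mathbf U_m^T\mathbf W(\boldsymbol\theta_m-\boldsymbol\theta). \tag{2}
$$

Since $\ell_0=1$ and $\mathrm E[\ell_m;\boldsymbol\theta]=1$, the symmetric matrix $\mathbf D$ with these blocks is the matrix of [5, Eq. (24)]. Let $\mathbf t$ stack $\mathbf t^{(1)},\ldots,\mathbf t^{(P)}$, and let $\mathbf s$ stack $\mathbf t^{(0)}=\mathbf 0$ on top of $\mathbf t$. When $\mathbf D$ is finite, set

$$
b(\boldsymbol\Pi)\triangleq\mathbf t^T[\mathbf D^\dagger]_{LR}\,\mathbf t=\mathbf s^T\mathbf D^\dagger\mathbf s, \tag{3}
$$

where $[\cdot]_{LR}$ is the lower-right square block of order $P(M-K)$. The bound $B_{\text{LU-CBTB}}(\boldsymbol\theta,\mathbf W)$ is the supremum of $b(\boldsymbol\Pi)$ over all $\boldsymbol\Pi\in\Theta_{\mathbf f}^P$ for which it is defined.

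Finally, define $\boldsymbol\lambda_0,\ldots,\boldsymbol\lambda_P\in\mathbb R^{M-K}$ and a random vector $\mathbf z_{\boldsymbol\Pi}$ by

$$
\boldsymbol\lambda=[\boldsymbol\lambda_0^T,\ldots,\boldsymbol\lambda_P^T]^T\triangleq\mathbf D^\dagger\mathbf s,
\qquad
\mathbf z_{\boldsymbol\Pi}\triangleq\sum_{m=0}^P\ell_m\mathbf U_m\boldsymbol\lambda_m. \tag{4}
$$

**Theorem 1.** *Let $\mathcal T\subseteq\Theta_{\mathbf f}^P$ be nonempty. Suppose that, for every $\boldsymbol\Pi\in\mathcal T$, the matrix $\mathbf D$ is finite and $\hat{\boldsymbol\theta}$ satisfies (1). Then, for every $\boldsymbol\Pi\in\mathcal T$,*

$$
\mathrm{WMSE}_{\hat{\boldsymbol\theta}}(\boldsymbol\theta)=b(\boldsymbol\Pi)+\mathrm E\big[\|\hat{\boldsymbol\theta}-\boldsymbol\theta-\mathbf z_{\boldsymbol\Pi}\|_{\mathbf W}^2;\boldsymbol\theta\big], \tag{5}
$$

*and hence*

$$
\mathrm{WMSE}_{\hat{\boldsymbol\theta}}(\boldsymbol\theta)\ge\sup_{\boldsymbol\Pi\in\mathcal T}\ \mathbf t^T[\mathbf D^\dagger]_{LR}\,\mathbf t. \tag{6}
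$$

*If $\boldsymbol\Pi$ attains the supremum, then equality holds in (6) if and only if*

$$
\mathbf W^{1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta)=\mathbf W^{1/2}\sum_{m=0}^P\ell_m\mathbf U_m\boldsymbol\lambda_m\quad\text{a.s.} \tag{7}
$$

*Whether or not the supremum is attained, an estimator with finite WMSE achieves equality if and only if the last term of (5) has infimum zero over $\mathcal T$.*

*Proof:* See Appendix A. ∎

For a uniformly C-unbiased estimator, $\mathcal T$ may contain every $\boldsymbol\Pi$ with finite $\mathbf D$, and (6) becomes

$$
\mathrm{WMSE}_{\hat{\boldsymbol\theta}}(\boldsymbol\theta)\ge B_{\text{LU-CBTB}}(\boldsymbol\theta,\mathbf W).
$$

If (1) is known for only one test-point matrix, the theorem applies with $\mathcal T=\{\boldsymbol\Pi\}$.

### B. Properties of the derivation

*1) Relation to the original proof:* Both proofs use the change of measure in (9) below and a linear combination of the form (4). In [5], the resulting moments enter a Cauchy–Schwarz inequality, whose equality case determines the weighted error only up to a scalar factor. The identity (5) keeps the remainder, so it determines the weighted error outright. Its proof uses only the symmetry of $\mathbf D^\dagger$ and the Penrose relation $\mathbf D^\dagger\mathbf D\mathbf D^\dagger=\mathbf D^\dagger$. In particular, one need not show that $\boldsymbol\lambda$ is optimal or that $\mathbf s$ lies in the column space of $\mathbf D$.

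*2) Relation to the original equality condition:* Because the first block of $\mathbf s$ vanishes, the blocks of $[\mathbf D^\dagger]_{LR}\mathbf t$ are $\boldsymbol\lambda_1,\ldots,\boldsymbol\lambda_P$. Thus, [5, Eq. (28)] reads

$$
\mathbf W^{1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta)=\mathbf W^{1/2}\sum_{m=1}^P\ell_m\mathbf U_m\boldsymbol\lambda_m\quad\text{a.s.} \tag{8}
$$

The term $m=0$ is absent because [5, Appendix A] takes the first block of $\mathbf D^\dagger\mathbf s$ to be zero, which it need not be. The next result is not needed for Theorem 1. It shows that the sufficiency asserted in [5] remains true, and it identifies when necessity fails.

**Proposition 2.** *Suppose that $\mathbf D$ is finite and (1) holds. Then (8) holds if and only if (7) holds and $\mathbf W^{1/2}\mathbf U_0\boldsymbol\lambda_0=\mathbf 0$.*

*Proof:* See Appendix B. ∎

## IV. Example: Estimation on a Circle and on a Line

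Subsection IV-A shows that both corrections are necessary. Subsection IV-B shows that an optimal test-point may not exist. In both, $M=2$, $K=P=1$, and $\boldsymbol\eta$ denotes a generic parameter value.

### A. Circular constraint

Let $\Theta_{\mathbf f}$ be the unit circle, with $\mathbf U(\boldsymbol\eta)=[\eta_2,-\eta_1]^T$, $\mathbf W=\mathrm{diag}(1,0)$, and $\boldsymbol\theta=[0,1]^T$. The observation has the positive density

$$
f_x(x;\boldsymbol\eta)=\frac12\Big(1+\frac{\eta_1x}{1+\eta_1^2+\eta_2^2}\Big),\qquad x\in[-1,1].
$$

On the circle, $\mathrm E[x;\boldsymbol\eta]=\eta_1/6$, so $\hat{\boldsymbol\theta}=[6x,0]^T$ is uniformly C-unbiased. Under $\boldsymbol\theta$, the observation is uniform and the WMSE equals $12$.

A test-point $\boldsymbol\theta_1=[p,q]^T$ on the circle gives $\ell_1=1+px/2$ and

$$
\mathbf D=\begin{bmatrix}1&q\\ q&q^2(1+p^2/12)\end{bmatrix},\qquad
\mathbf s=\begin{bmatrix}0\\ pq\end{bmatrix}.
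$$

If $pq=0$, then $b=0$. Otherwise, $\lambda_0=-12/p$, $\lambda_1=12/(pq)$, and $b=12$. Hence $B_{\text{LU-CBTB}}=12$, and $\hat{\boldsymbol\theta}$ attains it. At every optimal test-point, the first coordinate of (7) is the identity $6x=6x$, whereas that of (8) is the false equation $6x=6x+12/p$. Therefore, (8) is not necessary for equality.

In the same model, the constant estimator $[0,1]^T$ satisfies (1) for the test-point $[0,-1]^T$. Its WMSE at $\boldsymbol\theta$ is $0<12$. Therefore, C-unbiasedness for one test-point matrix does not justify the supremum over all of them.

### B. Linear constraint

Let $x\sim\mathcal N(\eta_1,1)$ under the constraint $\eta_2=0$, with $\mathbf U=[1,0]^T$, $\mathbf W=\mathbf I_2$, and $\boldsymbol\theta=\mathbf 0$. The estimator $[x,0]^T$ is uniformly C-unbiased and has WMSE $1$. The test-point $[h,0]^T$ gives $\mathrm E[\ell_1^2;\boldsymbol\theta]=e^{h^2}$. Thus, $b=h^2/(e^{h^2}-1)<1$ for $h\ne0$, and $b=0$ for $h=0$. Since $b\to1$ as $h\to0$, the estimator achieves the LU-CBTB although no test-point is optimal. This case is covered by the last assertion of Theorem 1.

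## V. Conclusion

The LU-CBTB follows from one identity: the WMSE of a C-unbiased estimator exceeds $b(\boldsymbol\Pi)$ by the weighted mean-square distance between its error and $\mathbf z_{\boldsymbol\Pi}$. The identity holds for singular $\mathbf W$ and $\mathbf D$. It confirms the bound of [5], restores the missing term in its equality condition, and characterizes equality when the supremum is not attained.

## Appendix A: Proof of Theorem 1

Fix $\boldsymbol\Pi\in\mathcal T$, and write $\mathbf e=\hat{\boldsymbol\theta}-\boldsymbol\theta$, $\mathbf z=\mathbf z_{\boldsymbol\Pi}$, and $b=b(\boldsymbol\Pi)$. The densities have a common support, so a change of measure followed by (1) gives

$$
\mathrm E[\ell_m\mathbf U_m^T\mathbf W\mathbf e;\boldsymbol\theta]
=\mathbf U_m^T\mathbf W\,\mathrm E[\hat{\boldsymbol\theta}-\boldsymbol\theta;\boldsymbol\theta_m]
=\mathbf t^{(m)},\qquad m=0,\ldots,P. \tag{9}
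$$

By (9) and the definitions (2)–(4),

$$
\begin{aligned}
\mathrm E[\mathbf z^T\mathbf W\mathbf e;\boldsymbol\theta]&=\boldsymbol\lambda^T\mathbf s=b,\\
\mathrm E[\mathbf z^T\mathbf W\mathbf z;\boldsymbol\theta]&=\boldsymbol\lambda^T\mathbf D\boldsymbol\lambda=\mathbf s^T\mathbf D^\dagger\mathbf D\mathbf D^\dagger\mathbf s=b.
\end{aligned} \tag{10}
$$

Both integrands are finite sums of terms that are integrable by hypothesis. Hence, even if the WMSE is infinite,

$$
\mathrm E\big[\|\mathbf e-\mathbf z\|_{\mathbf W}^2;\boldsymbol\theta\big]=\mathrm{WMSE}_{\hat{\boldsymbol\theta}}(\boldsymbol\theta)-2b+b,
$$

which is (5). The left side is nonnegative, which gives (6). It vanishes exactly when $\mathbf W^{1/2}\mathbf e=\mathbf W^{1/2}\mathbf z$ a.s., which gives (7). Taking its infimum over $\mathcal T$ gives the last assertion. ∎

## Appendix B: Proof of Proposition 2

Keep the notation of Appendix A, and let $\mathbf v=\mathbf U_0\boldsymbol\lambda_0$. Condition (8) says that $\mathbf W^{1/2}\mathbf e=\mathbf W^{1/2}(\mathbf z-\mathbf v)$ a.s. If it holds, then (9) and (10) give

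$$
\mathrm{WMSE}_{\hat{\boldsymbol\theta}}(\boldsymbol\theta)=\mathrm E[(\mathbf z-\mathbf v)^T\mathbf W\mathbf e;\boldsymbol\theta]=b-\boldsymbol\lambda_0^T\mathbf t^{(0)}=b,
$$

while (5) gives the value $b+\|\mathbf v\|_{\mathbf W}^2$. Thus, (8) forces $\mathbf W^{1/2}\mathbf v=\mathbf 0$. When $\mathbf W^{1/2}\mathbf v=\mathbf 0$, conditions (7) and (8) coincide, which proves both directions. ∎
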